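\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Samples Survive Data Reweighting\\ with Bilevel Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warm-started bilevel solvers for data reweighting tend to put all the weight on a few training samples.
We ask which ones.
For generalized linear models with frozen parameters, we identify them in two cases.
Without regularization, the weights follow the slime mold dynamics for linear programming, and select the cheapest nonnegative combination of training gradients that equals the test gradient.
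With a ridge penalty and residuals of equal size, they converge as well, and solve a nonnegative lasso under a sign condition.
No such description extends to general ridge regression.
Three samples suffice for the frozen flow to have no limit.
Our main result is that, even when the weights start uniform and are known to collapse on one of two samples, deciding which one is PSPACE-hard.
This holds with frozen or moving parameters, with a well-conditioned inner problem, and with all but three residuals equal.
\end{abstract}

\section{Introduction}
A training set often contains many samples that are useless for the task at hand.
Data reweighting~\cite{franceschi,ren} learns a weight for each of them, so that the model fitted to the weighted data does well on a small test set.
This is a bilevel problem, and scalable solvers are \emph{warm-started}: they move the weights and the parameters together.

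Ivanova and Ablin~\cite{ivanova} observed that such solvers can discard almost all the data.
To explain this, they study the flow of the weights when the parameters are frozen.
They prove that its stationary points generically use at most $p$ samples, where $p$ is the number of parameters.
They report simulations that oscillate, and for their two-timescale analysis they assume that the flow has a limit $\Omega(\theta,w^0)$.
This limit is computed only when the hypergradient does not depend on the weights.

Their analysis bounds how many samples survive. We ask \emph{which} samples survive.
A user who treats the final weights as a data selection would like to know what criterion the selected samples optimize.
We find this criterion in two natural cases.
We then show that for ridge regression in general there is no efficiently computable criterion, unless $\mathrm{P}=\mathrm{PSPACE}$.

\textbf{Contributions and paper organization}~Section~\ref{sec:setup} writes down the flow for generalized linear models, and shows that \textbf{sparsity does not require convergence}.
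In Section~\ref{sec:convex}, we \textbf{compute $\Omega$ by a convex program} when there is no regularization, and when the residuals are balanced.
In Section~\ref{sec:hard}, we give a ridge regression problem on which $\Omega$ does not exist, and we prove that \textbf{predicting the surviving sample is PSPACE-hard}, both for the frozen flow and for the full warm-started flow.
Proofs are in the appendix.

\textbf{Notation:} The simplex of $\R^n$ is $\Delta_n$, with vertices $e_1,\dots,e_n$.
The Euclidean norm is $\|\cdot\|$.
Initial weights always have positive entries.
Inputs of computational problems are rational numbers written in binary.

\section{Data reweighting for generalized linear models}
\label{sec:setup}
Sample $i$ has a feature vector $d_i\in\R^p$ and a loss
\[
\ell_i(\theta)=\varphi_i(\ip{d_i}{\theta})+\tfrac\mu2\|\theta\|^2,\qquad \varphi_i''>0,\quad \mu\ge0 .
\]
\emph{Ridge regression} is the case $\varphi_i(u)=\frac12(u-y_i)^2$, $\mu>0$, with an unregularized least-squares test loss.
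Let $F$ be the test loss, $G(\theta,w)=\sum_iw_i\ell_i(\theta)$, and $H=\nabla^2_{\theta\theta}G$.
The warm-started flow of~\cite{ivanova}, with speeds $\alpha\ge0$ and $\beta>0$, is
\begin{equation}
\label{eq:flow}
\dot\theta=-\alpha\nabla_\theta G(\theta,w),\qquad
\dot w_i=\beta\,w_i\Big(s_i-\sum_jw_js_j\Big),
\end{equation}
where $s_i=\varphi_i'(\ip{d_i}{\theta})\ip{d_i}{H^{-1}\nabla F(\theta)}$ is the \emph{score} of sample $i$.
The score is minus the hypergradient, up to a term common to all samples that has no effect on~\eqref{eq:flow}.

\subsection{Frozen parameters}
The \emph{frozen flow} is the case $\alpha=0$, $\beta=1$.
Call $a_i=\varphi_i'(\ip{d_i}{\theta})$ the \emph{residual} of sample $i$, and set
\[
g_i=a_id_i,\qquad c_i=a_i^2/\varphi_i''(\ip{d_i}{\theta}),\qquad v=\nabla F(\theta).
\]
Let $\Gamma\in\R^{n\times p}$ have rows $g_i$. We work with data in general position.

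\begin{assumption}
\label{ass:gp}
Any $p+1$ or fewer of the $g_i$ are affinely independent, and $\ip{g_i}{v}\neq0$ for all $i$.
\end{assumption}

In particular $c_i>0$, and the scores are
\begin{equation}
\label{eq:scores}
s_i(w)=\ip{g_i}{\zeta(w)},\quad \zeta(w)=H(w)^{-1}v,\quad H(w)=\mu I+\sum_j\frac{w_j}{c_j}g_jg_j^T .
\end{equation}
The same vectors $g_j$ thus appear in the gradients and in the Hessian.
This rigidity is the source of our positive results, and the main obstacle to the negative one.

\subsection{Sparsity without convergence}
The bound of $p$ samples holds whether or not the flow has a limit.

\begin{proposition}
\label{prop:sparse}
Let $\mu>0$ and let Assumption~\ref{ass:gp} hold. Along the frozen flow, the total weight outside the $p$ largest weights tends to $0$ exponentially fast.
\end{proposition}

It remains to understand which weights are the largest, and whether they ever stop changing.

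\section{When the flow solves a convex program}
\label{sec:convex}
\subsection{No regularization: a slime mold}
Take $\mu=0$ and suppose that the $g_i$ span $\R^p$, so that $H(w)$ is invertible for positive $w$.
Consider the equation
\[
\dot q_i=q_i\Big(\big\langle g_i,\big(\textstyle\sum_jq_jg_jg_j^T\big)^{-1}v\big\rangle-1\Big).
\]
By~\eqref{eq:scores}, the weights $w_i\propto c_iq_i$ follow the frozen flow up to a change of time.
This equation is the directed \emph{Physarum dynamics}, a model of a slime mold that is known to solve linear programs~\cite{johannson,straszak}.
The next statement is that convergence result, transported to data reweighting. Only the identification is ours.

\begin{theorem}
\label{thm:lp}
Let $\mu=0$ and let Assumption~\ref{ass:gp} hold. Suppose that the $g_i$ span $\R^p$ and that the program
\begin{equation}
\label{eq:lp}
\min_{q\ge0}\ \|q\|_1\quad\text{subject to}\quad \Gamma^Tq=v
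\end{equation}
is feasible. Then it has a unique solution $\bar q$, and the frozen flow converges to $\Omega_i=c_i\bar q_i/\sum_jc_j\bar q_j$.
\end{theorem}

Geometrically, the ray spanned by the test gradient leaves the convex hull of the $g_i$ through a face, and the survivors are the vertices of that face.
They depend neither on the initial weights nor on the curvatures $\varphi_i''$.

\subsection{Balanced residuals: a lasso}
Now let $\mu>0$. We call the data \emph{balanced} if all $c_i$ equal some number $c$.
For ridge regression, this means that all residuals have the same absolute value.
Binary classification at $\theta=0$ is balanced, both with the logistic loss and with the squared loss on labels $\pm1$.
The scores are in general not a gradient field. The flow nevertheless increases the following regularized cosine between the weighted training gradient and the test gradient:
\[
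L(w)=\frac{\ip{\Gamma^Tw}{v}}{\sqrt{\mu c+\|\Gamma^Tw\|^2}} .
\]

\begin{theorem}
\label{thm:lasso}
Let $\mu>0$, let the data be balanced, and let Assumption~\ref{ass:gp} hold.
Then $L$ increases strictly along every nonconstant trajectory of the frozen flow, and every trajectory converges.
If $L(w^0)\ge0$, or if $0$ is in the convex hull of the $g_i$, then $\Omega=\bar q/\|\bar q\|_1$, where $\bar q$ is the unique solution of
\begin{equation}
\label{eq:lasso}
\min_{q\ge0}\ \|v-\Gamma^Tq\|^2+\mu c\,\|q\|_1^2 .
\end{equation}
\end{theorem}

In both theorems, the flow matches the test gradient under an implicit $\ell_1$ penalty.
The survivors can be found in polynomial time, without running the flow.

\section{Ridge regression with unequal residuals}
\label{sec:hard}
One might expect a weighted version of~\eqref{eq:lasso} to cover the remaining case. We now rule this out.

\subsection{A toy example}
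\begin{proposition}
\label{prop:cycle}
Consider ridge regression with $\mu=1$, frozen at $\theta=0$, on the data
\[
d_1=\tfrac13(2,1,1),\quad d_2=(1,1,1),\quad d_3=\tfrac1{10}(2,0,1),\quad y=(-3,-1,-10),
\]
with the single test sample $d'=(3,2,15)$, $y'=-1$.
The frozen flow does not converge from any positive initial weights other than $(711,91,300)/1102$.
\end{proposition}

The three samples play rock--paper--scissors: the second displaces the first, the third displaces the second, and the first displaces the third.
The convergence assumption of~\cite{ivanova} therefore fails for ridge regression started from uniform weights.

\subsection{Predicting the survivor}
Even when the limit exists, it can be out of reach.

\begin{theorem}
\label{thm:hard}
Fix $\alpha\ge0$ and $\beta>0$. The following promise problem is PSPACE-hard under polynomial-time many-one reductions.

\emph{Input:} a ridge regression problem with $\mu=1$ and one test sample, a vector $\theta^0$, and two indices $i_+,i_-$.

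\emph{Promise:} the solution of~\eqref{eq:flow} started from $\theta^0$ and from uniform weights satisfies $w(t)\to e_{i_+}$ or $w(t)\to e_{i_-}$.

\emph{Question:} is the limit $e_{i_+}$?

The problem remains hard if $H(w)$ has condition number at most $2$ for all $w$ and if, at $\theta^0$, all but three residuals equal $1$ and Assumption~\ref{ass:gp} holds with $\ip{g_i}{v}>0$ for all $i$.
\end{theorem}

For $\alpha=0$, these instances would satisfy every hypothesis of Theorem~\ref{thm:lasso} were it not for three residuals.

We sketch the mechanism.
When the ridge term dominates the Hessian, the scores are nearly affine in $w$.
Their linear part is very constrained: it consists of a negative semidefinite matrix with rescaled columns, and of a rank-one term created by the unequal residuals.
We place the weights on very different scales.
The symmetric interaction then becomes one-way, since heavy samples act on light ones and hardly feel them in return.
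This is enough to evaluate a feedforward circuit.
The rank-one term supplies a single feedback wire, along which we send the whole configuration of a machine, encoded as one number.
One exceptional sample is this wire.
A second takes all the weight if the machine accepts.
The third dies out immediately, and in doing so pushes the uniform weights to the required scales.

\section*{Discussion \& Conclusion}
Without regularization or with balanced residuals, the frozen flow performs gradient matching, an objective that some data selection methods adopt explicitly~\cite{killamsetty}.
The squared $\ell_1$ penalty in~\eqref{eq:lasso} also arises in Bayesian optimal design~\cite{sagnol}.
For general ridge regression, Theorem~\ref{thm:hard} excludes any efficiently solvable description of the implicit bias, unless $\mathrm P=\mathrm{PSPACE}$.

Other works on warm starts study overparameterized inner problems~\cite{vicol}, the bias caused by short inner horizons~\cite{das}, and the concentration of meta-learned weights~\cite{du}.
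To our knowledge, the complexity of predicting the selected samples had not been considered.
The closest hardness results concern other systems.
Predicting online gradient descent is PSPACE-hard~\cite{chatziafratis}; there, the order of the samples provides a clock.
Replicator dynamics in general matrix games can simulate Turing machines~\cite{andrade}, and their basin probabilities can be noncomputable~\cite{hirota}.
Those constructions choose the payoffs freely, which~\eqref{eq:scores} does not allow.

As a by-product, Lemma~\ref{lem:game} shows that it is PSPACE-hard to decide which of two strict equilibria attracts a given replicator trajectory in a symmetric matrix game.
For inputs written in binary, the algorithm conjectured in~\cite[Conjecture~6.3]{biggar} would thus imply $\mathrm P=\mathrm{PSPACE}$.

Our results have limits.
Theorems~\ref{thm:lp} and~\ref{thm:lasso} concern frozen parameters only.
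Theorem~\ref{thm:hard} is a worst-case statement about the continuous flow.
Its instances have polynomial bit size, but they use exponentially separated scales.
For $\alpha>0$ they have a large test gradient, which makes the weights much faster than the parameters.
We do not know whether hardness survives a random perturbation of the data.

\appendix
\section{Proofs}
We use two elementary facts about the frozen flow. First,
\begin{equation}
\label{eq:tilt}
w_i(t)\propto w_i^0e^{\ip{g_i}{z(t)}},\qquad \dot z=\zeta(w),\quad z(0)=0 .
\end{equation}
Second, if the flow converges to $w$ and $\lambda=\sum_jw_js_j(w)$, then
\begin{equation}
\label{eq:nash}
s_i(w)\le\lambda\ \text{ for all } i,\quad\text{with equality if } w_i>0 .
\end{equation}
Indeed, a limit is stationary, and $s_i(w)>\lambda$ would make $w_i(t)$ grow exponentially.

\subsection{Proof of Proposition~\ref{prop:sparse}}
We may assume $n>p$. Let $C$ bound the eigenvalues of $H$ on $\Delta_n$.
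Then $\ip{v}{\dot z}\ge\|v\|^2/C$, so $\|z(t)\|\ge t\|v\|/C$.
For a unit vector $u$, consider the gap between the largest and the $(p+1)$-th largest of the numbers $\ip{g_i}{u}$.
It is continuous in $u$, and positive because no affine hyperplane contains $p+1$ of the $g_i$.
It is therefore at least some $\gamma>0$.
By~\eqref{eq:tilt}, all but $p$ weights are $O(e^{-\gamma\|z(t)\|})$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}
By duality, all solutions of~\eqref{eq:lp} are supported on a common set $\{i:\ip{g_i}{u}=1\}$.
These $g_i$ are affinely independent and lie in a hyperplane that avoids $0$.
They are thus linearly independent, and $\bar q$ is unique.

We follow the entropy-barrier viewpoint of~\cite{straszak}.
Put $q_i^0=w_i^0/c_i$.
For $S\ge0$, let $q(S)$ minimize $\mathcal E(q)=\sum_iq_i(\log(q_i/q_i^0)-1)$ over $q\ge0$ with $\Gamma^Tq=\Gamma^Tq^0+Sv$.
The positive vector $q^0+S\bar q$ is feasible.
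Hence the minimizer is positive, and $q_i(S)=q_i^0e^{\ip{g_i}{z(S)}}$ for a multiplier $z(S)$, which is smooth by the implicit function theorem.
Let $Z=\sum_ic_iq_i$ and $w_i=c_iq_i/Z$.
Differentiating the constraint gives $ZH(w)z'(S)=v$.
So $w$ solves~\eqref{eq:tilt} when time is defined by $\dot S=Z$.

Uniformly in $q$, we have $\mathcal E(q)=\|q\|_1\log\|q\|_1+O(\|q\|_1)$.
Comparison with $q^0+S\bar q$ gives $\limsup_{S\to\infty}\|q(S)\|_1/S\le\|\bar q\|_1$.
Thus every limit point of $q(S)/S$ solves~\eqref{eq:lp}, and $q(S)/S\to\bar q$.
Finally, $Z$ is positive, continuous and $O(1+S)$, so $S(t)$ is defined for all $t$ and tends to infinity. \qed

\subsection{Proof of Theorem~\ref{thm:lasso}}
Let $\nu=\mu c$, $m=\Gamma^Tw$, $B=\nu I+mm^T$ and $\Sigma=\sum_iw_i(g_i-m)(g_i-m)^T$.
Then $cv=(B+\Sigma)\zeta$ and $\dot m=\Sigma\zeta$.
By the Sherman--Morrison formula, the gradient of $L$ with respect to $m$ is $\nu B^{-1}v/\sqrt{\nu+\|m\|^2}$. Therefore
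\[
\dot L=\frac{\mu}{\sqrt{\nu+\|m\|^2}}\Big(\ip{\zeta}{\Sigma\zeta}+\ip{\Sigma\zeta}{B^{-1}\Sigma\zeta}\Big).
\]
The first term in the parentheses is the variance of the scores under $w$.
So $\dot L\ge0$, with equality only at stationary points.

Let $w$ be stationary, with common score $\lambda$ on its support. Then $\Sigma\zeta=0$, so
\begin{equation}
\label{eq:stat}
\nu\zeta+\lambda m=cv .
\end{equation}
We have $\lambda\ne0$, since otherwise $\ip{g_i}{v}=0$ on the support.
The $g_i$ with $s_i=\lambda$ lie in an affine hyperplane, so they are affinely independent.
Let $w'$ be another stationary point with the same support.
Subtracting the two equations~\eqref{eq:stat} and taking the product with $\zeta-\zeta'$ gives $\nu\|\zeta-\zeta'\|^2+(\lambda-\lambda')^2=0$.
Hence $m=m'$ and $w=w'$.
There are thus finitely many stationary points.
The limit set of a trajectory is connected, and consists of stationary points by LaSalle's principle. It is a single point $w$.

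By~\eqref{eq:stat}, $c\ip{m}{v}=\lambda(\nu+\|m\|^2)$, so $L(w^0)\ge0$ forces $\lambda>0$.
If $0$ is in the convex hull of the $g_i$, then~\eqref{eq:nash} forces $\lambda>0$ as well.
Put $\bar q=\lambda w/c$.
By~\eqref{eq:stat}, the $i$-th partial derivative of the objective of~\eqref{eq:lasso} at $\bar q$ is $2\mu(\lambda-s_i)$.
So~\eqref{eq:nash} is the optimality condition, and $\bar q$ is a minimizer.
By strict convexity, all minimizers have the same $\Gamma^Tq$ and $\|q\|_1$.
They are then supported on $\{i:s_i=\lambda\}$, and affine independence gives uniqueness. \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}
Here $g_1=(2,1,1)$, $g_2=(1,1,1)$, $g_3=(2,0,1)$, $c=(9,1,100)$ and $v=(3,2,15)$.

\emph{The boundary.}
At the vertices, $\zeta(e_j)=v-k_jg_j$ with $k_j=\ip{g_j}{v}/(c_j+\|g_j\|^2)$, that is, $k=(\frac{23}{15},5,\frac15)$.
Thus $s_2-s_1$ equals $\frac1{15}$ at $e_1$ and $2$ at $e_2$.
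Likewise $s_3-s_2$ equals $1$ at $e_2$ and $\frac35$ at $e_3$, and $s_1-s_3$ equals $2$ at $e_3$ and $\frac7{15}$ at $e_1$.
On an edge with support $S$,
\[
s_S=\big(I+\Gamma_S\Gamma_S^T\,\mathrm{diag}(w_j/c_j)_{j\in S}\big)^{-1}\Gamma_Sv .
\]
By Cramer's rule, the difference of the two scores is an affine function of $w$ divided by a positive determinant.
It has the same sign at both ends of the edge, so it never vanishes.
Hence no boundary point satisfies~\eqref{eq:nash}.

\emph{The interior.}
All scores equal $\lambda$ if and only if $\zeta=(0,0,\lambda)$, and then $\lambda\neq0$.
With $Q_j=\lambda w_j/c_j$, this is the linear system $(0,0,\lambda)+\sum_jQ_jg_j=v$, $\sum_jc_jQ_j=\lambda$.
Its only solution is $Q=(79,91,3)/85$, $\lambda=1102/85$, which gives $w=(711,91,300)/1102$.
The coordinates $\log(w_1/w_2)$ and $\log(w_1/w_3)$ have velocity $\Pi\zeta$, where $\Pi$ keeps the first two entries.
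With $m=\Gamma^Tw$, the Jacobian at the stationary point is
\[
-\lambda\Pi H^{-1}\sum_j\frac{w_j}{c_j}g_j(g_j-m)^T\Pi^T
=\frac{\lambda}{26854425}\begin{pmatrix}807989&-892914\\1295385&-714735\end{pmatrix},
\]
where we used
\[
H=\frac1{1102}\begin{pmatrix}1521&249&255\\249&1272&170\\255&170&1275\end{pmatrix}.
\]
Its trace and determinant are positive.
The point is a source, and no other trajectory converges to it. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
A \emph{machine} is a Boolean circuit that maps each configuration in $\{0,\dots,2^k-1\}$ to a configuration, to \textsf{accept}, or to \textsf{reject}.
We are promised that its iterates from $0$ halt, which then takes at most $2^k$ steps.
Deciding whether a machine accepts is PSPACE-hard, since it can be the transition map of a polynomial-space Turing machine.

We simulate the machine by a network, the network by a game, and the game by a regression problem.
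Each parameter chosen ``large'' or ``small'' below has to satisfy explicit inequalities in the earlier ones.
It can be taken to be $2^{\pm P}$, with $P$ polynomial in the size of the machine.

\subsubsection*{A network with one feedback wire}
A \emph{network} consists of a positive rational vector $\xi^0\in\R^N$ and of rational \emph{rates}
\[
\lambda_i(\xi)=r_i+q_i\xi_N-(M\xi)_i,
\]
where $M$ is lower triangular, $M_{ii}\ge0$, $q_i\le0$ and $q_N=0$.
A \emph{$\delta$-trajectory} is a positive $C^1$ curve that starts at $\xi^0$ and satisfies $|\dot\xi_i/\xi_i-\lambda_i(\xi)|\le\delta$ for all $i$.
We write $x=\xi_N$. We set $x_{\rm fin}=6$ if the machine accepts, and $x_{\rm fin}=1$ otherwise.

\begin{lemma}
\label{lem:net}
From a machine one can compute in polynomial time a network and numbers $\delta\in(0,1]$ and $R,T\ge8$ with the following property.
For every $\delta$-trajectory defined on an interval $[0,t']\subset[0,T]$, there is $t_h\in[\frac18,\frac T{10}]$ such that, on this interval:
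\begin{enumerate}
\item $\xi_i\le R$ for all $i$, and $x\in[0.9,6.1]$;
\item $x\in[2.9,4.1]$ for $t\le t_h$, and $|x-x_{\rm fin}|\le0.1$ for $t\ge t_h+0.01$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, a \emph{circuit} is made of rational affine maps and absolute value gates. It can therefore compute minima and maxima.

\emph{Step 1: two registers and a clock.}
We adapt the two-register iteration of Branicky~\cite{branicky}.
Encode configuration $j$ by $3+j2^{-k}$, \textsf{accept} by $6$, and \textsf{reject} by $1$.
Halting states are their own successors.
Let $x_0=3,x_1,\dots$ be the codes of the run, and let $\varepsilon=2^{-k-4}$.

There is a polynomial-size circuit $\mathrm{next}:\R\to[1,6]$ that maps every point within $\varepsilon$ of a code to the code of its successor.
Indeed, near the code of a configuration, set $X=2^k(x-3)$.
The leading bit is $2(X-2^{k-1})+\frac32$ clipped to $[0,1]$.
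Subtract its contribution and repeat, evaluate the Boolean gates with $\min$ and $1-\cdot$, and encode the result as $f_0$.
To handle the halting codes too, clip $\min(\max(f_0,10x-45),10x-15)$ to $[1,6]$.

Let $m=k+6$, $T=2^{m-1}$ and $\delta_0=2^{-k-12}$. Choose $K_1\ge1$, $h$ and $K_2$, in this order, so that
\[
7e^{-K_1/16}\le\varepsilon/16,\qquad 448K_1h\le\varepsilon/8,\qquad 7e^{-K_2h/3}\le\varepsilon/8 .
\]
For $\tau\in[1,2]$, let $\sigma=2^m(\tau-1)$, and let $d(\tau)$ be the distance from $\sigma$ to $\mathbb Z+\frac12$.
A circuit computes $d$ by folding successively at $2^{m-1},\dots,1,\frac12$, as in~\cite{telgarsky}.
Let $\mathrm{copy}(x,y,\tau)$ be $K_2(y-x)$ clipped to $[-\phi,\phi]$, where $\phi=7K_2\max(0,2-d(\tau)/h)$.
Consider curves that start at $(x,y,\tau)=(3,3,1)$ and satisfy
\begin{equation}
\label{eq:three}
\begin{gathered}
|\dot\tau/\tau-2^{-m}|\le\delta_0,\qquad
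|\dot y/y-K_1(\mathrm{next}(x)-y)|\le\delta_0,\\
|\dot x/x-\mathrm{copy}(x,y,\tau)|\le\delta_0 .
\end{gathered}
\end{equation}
On $[0,T]$ we have $\tau\in[1,2]$, $\dot\sigma\in[\frac12,3]$ and $y\in[\frac34,\frac{25}4]$.
Call \emph{pulses} the time intervals where $d\le2h$, and \emph{rests} the intervals before and between them.
A rest lasts between $\frac18$ and $2$, and there $\mathrm{copy}=0$.
A pulse lasts at most $8h<0.01$.
It contains a core of length at least $2h/3$ on which $\mathrm{copy}=K_2(y-x)$.
Here and below we work while $x\in[\frac12,7]$; the estimates show that $x$ never reaches the ends of this interval.

Suppose that $|x-x_j|\le\varepsilon/2$ when a rest begins.
During the rest $|\dot x|\le7\delta_0$, so $|x-x_j|\le\varepsilon$ and $\mathrm{next}(x)=x_{j+1}$.
The error $e=|y-x_{j+1}|$ then obeys $\dot e\le-K_1e/2+7\delta_0$, and is at most $\varepsilon/8$ when the rest ends.
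As $|\dot y|\le56K_1$, it stays below $\varepsilon/4$ during the next pulse.
Now let $e'=\max(0,|x-x_{j+1}|-\varepsilon/4)$.
We have $\dot e'\le7\delta_0$ on the pulse and $\dot e'\le-K_2e'/2+7\delta_0$ on its core.
So $|x-x_{j+1}|\le\varepsilon/2$ when the pulse ends, and the induction continues.
Since $\mathrm{copy}$ never pushes $x$ away from $y$, throughout the pulse $x$ stays within $0.1$ of the segment from $x_j$ to $x_{j+1}$.

This proves the claims on $x$, with $t_h\le3\cdot2^k$ the start of the first pulse that writes a halting code.
If the curve ends before that pulse, take $t_h=T/10$.

\emph{Step 2: two kinds of nodes.}
Let $U$ be an affine function of other nodes, with $U\ge l>0$ and $|\dot U|\le V$, and let $\eta\le l/2$.
A \emph{tracker of $U$ with accuracy $\eta$} is a node $\xi$ with $\xi(0)=U(0)$ and rate $K(U-\xi)$, where $K\eta=2+2V/l$.
If $\xi-U=\eta$, then $\dot\xi\le-\frac l2(K\eta-1)<-V$. If $\xi-U=-\eta$, then similarly $\dot\xi>V$.
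Hence $|\xi-U|\le\eta$, and $|\dot\xi/\xi|\le3+2V/l$.

A \emph{$\gamma$-power} of a node $\xi_j$, for $\gamma\in\{2,\frac12\}$, is a node $\xi$ with rate $\gamma\lambda_j$.
This is the monomial substitution of~\cite{brenig}.
On $[0,T]$, the quantity $\log(\xi/\xi_j^\gamma)$ varies by at most $3\delta T$.

Four nodes, which we label $\xi_a,\xi_b,\xi_c,\xi_d$, approximate the absolute value of a signal $U$ with $|U|\le B-1$:
\begin{itemize}
\item $\xi_a$ tracks $U+B$ with accuracy $\eta$;
\item $\xi_b$ is a $2$-power of $\xi_a$, started at $\xi_a(0)^2$;
\item $\xi_c$ tracks $\xi_b-2B\xi_a+B^2+4\eta^2$ with accuracy $\eta^2$;
\item $\xi_d$ is a $\frac12$-power of $\xi_c$, started at $\sqrt{\xi_c(0)}$ rounded to a fixed polynomial number of bits.
\end{itemize}
For $\delta$ small, $|\xi_b-\xi_a^2|\le\eta^2$.
The target of $\xi_c$ is then at least $3\eta^2$, and $\xi_c-(\xi_a-B)^2\in[2\eta^2,6\eta^2]$.
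For $\delta$ and the rounding error small, also $|\xi_d-\sqrt{\xi_c}|\le\eta$.
Altogether $|\xi_d-|U||\le5\eta$.

\emph{Step 3: the network.}
The nodes are, in order:
\begin{itemize}
\item $\tau$, with rate $2^{-m}$;
\item a tracker $\hat x$ of $8-x$, with accuracy $\eta$;
\item four nodes for each gate of $\mathrm{next}$, with input $8-\hat x$;
\item $y$, with rate $K_1(\text{output of next}-y)$;
\item four nodes for each gate of $\mathrm{copy}$, with inputs $8-\hat x$, $y$ and $\tau$;
\item $x$, whose rate is the output of $\mathrm{copy}$.
\end{itemize}
Only $\hat x$ reads a later node. It reads $x$ with a negative coefficient, so the rates have the required form.

Suppose that the circuits have $J$ gates, and that $C_0\ge1$ bounds the $\ell_1$ norm of the coefficients of each affine map.
Let $B\ge8$ exceed by $2$ the absolute values of all exact gate inputs on the box $[\frac12,7]^3$.
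By induction on the gates, all errors are at most $5\eta(2C_0)^{J+1}$.
Choose $\eta$ so that this is at most $\delta_0/(2K_1)$.
All nodes are then bounded by $R=16B^2$.
Let $V_0$ exceed the speeds that~\eqref{eq:three} allows on the box.
By Step 2, each gate multiplies the bound on the speeds by at most $(C_0B/\eta)^{O(1)}$.
The gains $K$ therefore have polynomial bit size.
They do not depend on $\delta$, which we choose last, with $\delta\le\delta_0/2$.

These estimates give~\eqref{eq:three} at time $0$, and for as long as $(x,y,\tau)$ stays in the box with speeds at most $V_0$.
By Step 1, the inequalities~\eqref{eq:three} make these constraints strict.
By continuity they hold on the whole interval.
\end{proof}

\subsubsection*{From the network to a game}
Let $I=\{0,1,\dots,N,+,-\}$.
Put $\chi_i=1$ for $i\in\{N,+\}$ and $\chi_i=0$ otherwise, and put $\kappa_i=1+3\chi_i$.
A \emph{game} consists of a rational basis $(b_i)_{i\in I\setminus\{0\}}$ of $\R^{N+2}$ and of rationals $r_i,\psi_i$.
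We set $b_0=0$, $r_0=\psi_0=0$, $E_{ij}=\ip{b_i}{b_j}$, and
\[
\pi_i(w)=r_i+\psi_i(w_N+w_+)-\sum_{j\in I}E_{ij}\kappa_jw_j,\qquad
\tilde\pi_i(\tilde w)=\sum_{j\in I}(\chi_i\psi_j-\kappa_iE_{ij})\tilde w_j .
\]
The term $\tilde\pi$ will account for the motion of $\theta$.

\begin{lemma}
\label{lem:game}
From a machine one can compute in polynomial time a game, positive weights $w^0$ on $I$ with $w_0^0\ge0.99$, and $\epsilon>0$, with the following property.
Let the probability vector $w(t)$ solve $\dot w_i=w_i(D_i-\sum_jw_jD_j)$, where the $D_i(t)$ are continuous and $D_0=0$.
Suppose that, for some functions $\tilde w_j$ and all $i,j,t$,
\begin{gather*}
|\log(w_i(0)/w_i^0)|\le\epsilon,\qquad |D_i-\pi_i(w)-\tilde\pi_i(\tilde w)|\le\epsilon,\\
0\le\tilde w_j(t)\le\min\Big(1,\ \epsilon+\epsilon\int_0^tw_j\Big).
\end{gather*}
Then $w(t)\to e_+$ if the machine accepts, and $w(t)\to e_-$ otherwise.
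Both $e_+$ and $e_-$ are strict equilibria for the payoffs $\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: the game.}
Take the network of Lemma~\ref{lem:net}, and let
\[
Q=2+\max_i\Big(|r_i|+3R|q_i|+2R\sum_j|M_{ij}|\Big),\qquad M'=M+\frac{\delta}{20R}\mathrm{Id}.
\]
For $\rho>0$ and nodes $i,j$, set
\[
b_i=(M'_{i1}\rho^{-1},\dots,M'_{iN}\rho^{-N},0,0),\qquad \gamma_j=\frac{\rho^{2j}}{\kappa_jM'_{jj}} .
\]
Let $b_+$ and $b_-$ be the last two unit vectors. Since $M'$ is lower triangular,
\[
E_{ij}\kappa_j\gamma_j=\sum_{l\le j}\frac{M'_{il}M'_{jl}}{M'_{jj}}\rho^{2(j-l)}=M'_{ij}+O(\rho^2).
\]
This is where a symmetric interaction becomes one-way.
Choose $\rho$ so small that $4QR\sum_j\gamma_j\le\delta/500$, and that $|\sum_jE_{ij}\kappa_j\gamma_j\xi_j-(M\xi)_i|\le\delta/5$ on $[0,2R]^N$.

Each node keeps its $r_i$, and receives $\psi_i=q_i/\gamma_N$ and $w_i^0=\gamma_i\xi_i^0$.
For a large $\Lambda$, set
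\[
r_+=-5\Lambda,\quad r_-=2\Lambda,\quad \psi_\pm=\pm\Lambda/\gamma_N,\quad w_\pm^0=\Lambda^{-2},
\]
and give the remaining weight to $0$.
At $e_\pm$, the payoff of $\pm$ is at least $2\Lambda-1$ and all others are at most $Q$, so these equilibria are strict.
The small number $\epsilon$ is chosen last.

Write $\xi_j=\xi_j^0w_j/w_j(0)$ and $u=(w_N+w_+)/\gamma_N$.
Call $j$ \emph{light} at time $t$ if $\int_0^tw_j\le T+2$; then $\tilde w_j\le\epsilon(T+3)$.
Suppose that $\xi\in[0,2R]^N$.
For $\epsilon$ small, after removing from $D_i$ the terms of $\tilde\pi_i$ whose index $j$ is not light, we have
\begin{equation}
\label{eq:pay}
\begin{gathered}
|D_i-r_i-q_iu+(M\xi)_i|\le\delta/2\quad(1\le i\le N),\\
|D_+-\Lambda(u-5)|\le5,\qquad |D_--\Lambda(2-u)|\le5 .
\end{gathered}
\end{equation}
Up to time $T+2$, every index is light.

\emph{Step 2: the computation.}
Let $[0,t_1]\subset[0,T]$ be the maximal interval on which $\xi\in[0,2R]^N$ and $w_\pm\le w_\pm(0)$.
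On it, $|u-x|=O(R\epsilon+\Lambda^{-2}/\gamma_N)$ and $|\sum_jw_jD_j|\le\delta/500+O(R/\Lambda)$.
For $\Lambda$ large and $\epsilon$ small, \eqref{eq:pay} shows that $\xi$ is a $\delta$-trajectory there.
In particular $\xi_i\le R$. We also have $|u-x|\le0.05$ and $w_0\ge0.99$.

Let $Y_\pm=\Lambda^{-1}\log(w_\pm/w_\pm(0))$.
Then $|\dot Y_+-(x-5)|\le0.1$ and $|\dot Y_--(2-x)|\le0.1$.
By Lemma~\ref{lem:net}, both derivatives lie in $[-2.2,-0.8]$ until $t_h$, and they are always at most $4.2$ in absolute value.
Since $t_h\ge\frac18$, both $Y_\pm$ are negative on $(0,t_h+0.01]$ and end this interval above $-3t_h$.

Let $*$ denote $+$ if the machine accepts, and $-$ otherwise.
After time $t_h+0.01$ we have $\dot Y_*\ge0.8$, while the other function decreases.
Hence $t_h+0.01<t_1\le5t_h\le T/2$, and
\[
w_*(t_1)=w_*(0)\ge\Lambda^{-2}/2,\qquad |x(t_1)-x_{\rm fin}|\le0.1 .
\]

\emph{Step 3: the takeover.}
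Consider the maximal interval starting at $t_1$ on which three constraints hold:
\begin{itemize}
\item $\xi\in[0,2R]^N$;
\item $\int_0^t(1-w_*)\le T+2$;
\item $u\ge5.5$ if $*=+$, and $u\le1.5$ if $*=-$.
\end{itemize}
On this interval, every index other than $*$ is light.
The term of $\tilde\pi$ with index $*$ contributes $((\chi_*-\chi_i)\psi_*-\kappa_*)\tilde w_*\ge-4$ to $D_*-D_i$, for $i\ne*$.
Since $q_iu\le0$, the bounds~\eqref{eq:pay} give $D_*-D_i\ge\Lambda/2-Q-9\ge\Lambda/4$. Therefore
\begin{equation}
\label{eq:take}
w_i(t)\le\frac{w_i(t)}{w_*(t)}\le2\Lambda^2e^{-\Lambda(t-t_1)/4}\,w_i(t_1)\qquad(i\neq*).
\end{equation}
It remains to check that the three constraints stay strict. Let $t_2=t_1+1/(100Q)$.

For $t\le t_2$ all indices are light, so $D_i\le Q$ for $i\ne*$.
Thus $w_i\le w_i/w_0\le1.03\,w_i(t_1)$ for $i\neq *,0$.
This gives $\xi_i\le1.03R$, and $u\le1.24$ if $*=-$.
If $*=+$, note that $D_N\ge-Q$ because $q_N=0$.
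The derivative of $\log(w_N/(1-w_+))$ is then at least $-2Q$.
As $w_N+w_+\ge w_N/(1-w_+)$, we get $u\ge5.8e^{-0.02}>5.5$.

For $t\ge t_2$ and $\Lambda$ large, \eqref{eq:take} gives $w_i(t)\le w_i(t_1)/2$ for all $i\neq*$.
So $\xi_i\le R/2$ and $w_*\ge\frac12$.
This gives $u\ge1/(2\gamma_N)>6$ if $*=+$, and $u\le0.6$ if $*=-$.
In both ranges of $t$, we have $\int_0^t(1-w_*)\le t_2+2/\Lambda<T+2$.

The interval is therefore $[t_1,\infty)$, and~\eqref{eq:take} shows that $w(t)\to e_*$.
\end{proof}

\subsubsection*{From affine payoffs to ridge regression}
\begin{lemma}
\label{lem:ridge}
Let $f_0,f_1,\dots$ and $\bar v$ be finitely many rational vectors of the same dimension.
Let the $a_i$ be nonzero rationals with $a_0=1$, and put $\kappa_i=a_i^{-2}$.
For each rational $\mu\ge1$, there is an explicit ridge regression problem with one test sample, and a point $\theta^0$ at which the residuals are $a_i$, $g_i=(f_i,1)$ and $v=(\mu\bar v,\mu^2)$.
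For every $\alpha\ge0$, along~\eqref{eq:flow} started from $\theta^0$,
\[
s_i-s_0=\Big\langle f_i-f_0,\ \bar v-\sum_j\kappa_jw_jf_j\Big\rangle-\sum_j\ip{\kappa_if_i-f_0}{f_j-f_0}\,\tilde w_j+O(1/\mu),
\]
where $\tilde w(t)=\alpha\mu\int_0^te^{-\alpha\mu(t-t')}w(t')\,dt'$.
The implied constant is polynomial in the $\|f_j\|$, the $\kappa_j$ and $\|\bar v\|$. It does not depend on $\alpha$ or $t$.
\end{lemma}

\begin{proof}
Take
\begin{gather*}
\theta^0=-g_0/\mu,\qquad d_i=g_i/a_i,\qquad y_i=\ip{d_i}{\theta^0}-a_i,\\
d'=v/\mu,\qquad y'=\ip{d'}{\theta^0}-\mu .
\end{gather*}
Write $\theta=\theta^0+\vartheta/\mu$ and $S=\sum_j\kappa_jw_jg_jg_j^T$, so that $H=\mu\,\mathrm{Id}+S$. Then
\[
\dot\vartheta=-\alpha\mu\Big(\vartheta+S\vartheta/\mu+\sum_jw_j(g_j-g_0)\Big),\qquad\vartheta(0)=0 .
\]
Since $S$ is positive semidefinite, $\|\vartheta\|\le\max_j\|g_j-g_0\|$.
Variation of constants gives $\vartheta=-\sum_j\tilde w_j(g_j-g_0)+O(1/\mu)$.

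Let $e$ be the last unit vector, so that $\ip{g_i}{e}=1$ and $Se=\sum_j\kappa_jw_jg_j$. We have
\[
H^{-1}v=\mu e+(\bar v,0)-Se+O(1/\mu).
\]
The data-fit gradient of sample $i$ at $\theta$ is $(1+\kappa_i\ip{g_i}{\vartheta}/\mu)g_i$.
Its product with $H^{-1}v$ is
\[
\mu+\ip{g_i}{(\bar v,0)-Se}+\kappa_i\ip{g_i}{\vartheta}+O(1/\mu).
\]
Subtract the same expression for $i=0$.
Finally, $\nabla F(\theta)=(1+\ip{v}{\vartheta}/\mu^3)v$, so the difference is multiplied by a scalar $1+O(1/\mu)$. This gives the formula.
\end{proof}

\subsubsection*{Starting from uniform weights}
Take the game of Lemma~\ref{lem:game}, and let $\beta=1$ for now.
We add one sample, denoted $\circ$, whose role is to move the uniform weights to $w^0$. Let
\[
l_i=\log(w_0^0/w_i^0)\ge0,\qquad W(z)=\sum_{i\in I}e^{-l_iz}\ge1,\qquad \bar W=\int_0^1W(z)\,dz,
\]
and let $A$ be a large perfect square.
Since the $b_i$ form a basis, we can compute rational vectors $b,v_*,f$ such that, for $i\in I\setminus\{0\}$,
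\[
\ip{b_i}{b}=-\psi_i/3,\qquad \ip{b_i}{v_*}=r_i-\psi_i/3,\qquad 0\le\ip{b_i}{f}-\bar Wl_i\le1/A .
\]
Set $h=-2-\ip{f-b}{f}$ and
\[
f_i=(b+b_i,h)\ \ (i\in I),\qquad f_\circ=(f,h+1),\qquad \bar v=(v_*,-A).
\]
The choice of $h$ gives $\ip{f_\circ-f_0}{f_\circ}=-1$.
The residuals are $a_N=a_+=\frac12$, $a_\circ=A^{-1/2}$, and $a_i=1$ otherwise.

Apply Lemma~\ref{lem:ridge} with $\mu$ a perfect square.
Take it so large that the error is at most $\epsilon/2$, that $H$ has condition number at most $2$, and that all $\ip{g_i}{v}$ are positive.
The $f_i$ are affinely independent, so Assumption~\ref{ass:gp} holds.
Suppose that $\alpha\mu\le1/A$, and let $D_i=s_i-s_0$. Substitution gives, for $i\in I$,
\begin{gather}
\big|D_i-\pi_i(w)-\tilde\pi_i(\tilde w)+A\bar Wl_iw_\circ\big|\le\epsilon/2+O(w_\circ+\tilde w_\circ),\label{eq:Di}\\
D_\circ=-A(1-w_\circ-\tilde w_\circ)-A\sum_{j\in I}\ip{b_j}{f}\tilde w_j+O(1).\label{eq:Do}
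\end{gather}
From here on, implied constants have polynomial bit size and do not depend on $A$.

Start from uniform weights, and let $\varrho=w_\circ/w_0$, so that $\varrho(0)=1$.
As long as $\varrho\le1$ and $\int_0^tw_\circ\le1$, we have $w_\circ\le\frac12$ and $\tilde w_\circ\le1/A$.
Since $\ip{b_j}{f}\ge0$, equation~\eqref{eq:Do} then gives $D_\circ\le-A/4$.
So these conditions persist, and
\begin{equation}
\label{eq:dies}
w_\circ(t)\le\varrho(t)\le e^{-At/4},\qquad\tilde w_\circ(t)\le1/A\qquad\text{for all }t\ge0 .
\end{equation}

Let $t_0=A^{-1/2}$ and $z(t)=A\bar W\int_0^tw_\circ$.
On $[0,t_0]$, all $\tilde w_j$ are at most $1/A$.
By~\eqref{eq:Di}, $w_i/w_0=\exp(-l_iz+O(t_0))$ for $i\in I$.
By~\eqref{eq:Do} and the identity $(1-w_\circ)\varrho=w_\circ\sum_{i\in I}w_i/w_0$,
\[
\dot\varrho=-A(1-w_\circ)\varrho+O(1)=-(1+O(t_0))\,\frac{W(z)\dot z}{\bar W}+O(1).
\]
Integrating over $[0,t_0]$ gives $\int_0^{z(t_0)}W=\bar W+O(t_0)$.
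As $W\ge1$, it follows that $z(t_0)=1+O(t_0)$, and hence
\[
\frac{w_i(t_0)}{w_0(t_0)}=\frac{w_i^0}{w_0^0}\,e^{O(t_0)}\qquad(i\in I).
\]

From time $t_0$ on, consider the renormalized weights $w_i/(1-w_\circ)$, $i\in I$.
They solve the equation of Lemma~\ref{lem:game} with the same $D_i$.
For $A$ large, its three hypotheses follow from the last display, from~\eqref{eq:Di} and~\eqref{eq:dies}, and from $\alpha\mu\le1/A\le\epsilon$.
Hence $w(t)\to e_+$ if the machine accepts, and $w(t)\to e_-$ otherwise.

It remains to normalize $\mu$, $\alpha$ and $\beta$.
Multiply $\theta$ by $\sqrt\mu$, and divide all feature vectors by $\sqrt\mu$.
This preserves residuals, scores and condition numbers.
It turns the penalty into $1$ and the inner speed into $\alpha\mu$.
The conclusion thus holds for penalty $1$, outer speed $1$, and every inner speed in $[0,1/A]$.
Now let $\alpha,\beta$ be the speeds fixed in the theorem.
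Multiply the test sample $(d',y')$ by an integer $K\ge1$ with $K^2\ge A\alpha/\beta$.
This multiplies $F$ by $K^2$.
The resulting flow is a time rescaling of the previous one with speeds $\alpha/(\beta K^2)\le1/A$ and $1$, so it has the same limit. \qed

\end{document}
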